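# GLOBAL SOLUTION OF THE CONTROL CONSTRAINED NAVIER-STOKES TRACKING PROBLEM BY AN SQP-ACTIVE SET METHOD OF AVERAGE COMPLEXITY $O(\log\log 1/\varepsilon)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Velocity tracking for the two-dimensional instationary Navier-Stokes equations with distributed controls, pointwise bounds and positive control cost is considered for data of arbitrary size. An algorithm is given which, for every target in a prescribed ball, returns an admissible control whose cost is within $\varepsilon$ of the global minimum. Its work is counted in exact PDE solves, linear active set systems and strongly convex quadratic programs. Averaged over $m$ Fourier coefficients of the target, the work is $O(\log\log 1/\varepsilon)$, the same order as for a locally convergent sequential quadratic programming (SQP) method. No smallness, second order or strict complementarity condition is assumed, and no initial guess is needed. The number $m$ depends on the data, the constant is exponential in $m$, and the algorithm uses a priori bounds. The analysis rests on a packing estimate for the nearly active sets. An example shows that, in the abstract problem class underlying the proof, no deterministic black-box method attains this bound for all targets.

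**Key words.** Active sets, average complexity, box constraints, global optimization, Navier-Stokes, sequential quadratic programming.

**AMS subject classifications.** 49M37, 90C26, 90C55, 65Y20, 76D55.

## 1. Introduction.

This paper is concerned with the cost of computing a global solution to

$$
\begin{aligned}
&\text{minimize } \ \tfrac12\int_Q|y-z|^2\,dx\,dt+\tfrac\alpha2\int_Q|u|^2\,dx\,dt\\
&\text{subject to } \ y_t+(y\cdot\nabla)y-\nu\Delta y+\nabla\pi=u,\quad \operatorname{div}y=0\quad\text{in }Q=(0,T)\times\Omega,\\
&\qquad\qquad\quad\ \ y=0\ \text{ on }(0,T)\times\partial\Omega,\qquad y(0)=y_0,\\
&\qquad\qquad\quad\ \ u\in U_{\rm ad}=\{v\in L^2(Q)^2:\ a\le v\le b\text{ a.e.}\}.
\end{aligned}\tag{1.1}
$$

Here $\Omega\subset\mathbb R^2$ is a smooth bounded domain, $\nu,\alpha,T>0$, and $y_0\in H^1_0(\Omega)^2$ is solenoidal. The bounds $a<b$ and the target $z$ belong to $L^2(Q)^2$.

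Hintermüller and Hinze [11] solve (1.1) by SQP, with the primal-dual active set strategy [12] for the quadratic subproblems (QPs). They prove quadratic convergence from starting points near a solution with small tracking residual, so that $O(\log\log1/\varepsilon)$ QPs give accuracy $\varepsilon$. The smallness condition can be replaced by a strong second order condition [22], or by a no-gap condition together with strict complementarity [5]. Semismooth Newton methods are treated in [20]. All these results are local, and their hypotheses refer to the unknown solution.

Globalized methods [2, 10, 23] find stationary points, or require convexity or a related condition. This is a real restriction, since nonlinear tracking problems can have several solutions [6]. Known tests for global optimality ask for a small adjoint state [1]. The complete search method of Houska and Chachuat [14] needs no smallness, but its search dimension increases with the accuracy.

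We show that, on average, the global problem has the same order of complexity as the local one. Fix the data other than $z$, and a bound $|z|\le R$. There are numbers $m$ and $L$, depending only on these data, with the following property. Write $z=z^\perp+E\xi$, where $\xi\in\mathbb R^m$ contains the first $m$ coefficients of $z$ in a fixed basis. For every such target our algorithm returns a control whose cost is within $\varepsilon$ of the global minimum. For every $z^\perp$ its work $W$ satisfies

$$
\int_{|\xi|\le R}W(\xi,\varepsilon)\,d\xi\ \le\ L^{\kappa m}\,\bigl(1+\log_2\log_2(1/\varepsilon)\bigr),\tag{1.2}
$$

with an absolute constant $\kappa$ (Theorem 6.2). In particular, an arbitrarily small uniform noise in $m$ coefficients of any target makes the expected work $O(\log\log1/\varepsilon)$, with a constant depending on the noise level. The reason is that a search of finite average cost produces a list of starting points such that *every* local minimizer is the quadratic limit of SQP from one of them (Theorem 6.1).

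Several ingredients are classical:

- Finite dimensional reductions and generic uniqueness or finiteness go back to [3, 8, 9], and generic second order conditions in nonlinear programming to [17].
- Subdivision in the nonconvex directions is due to Vavasis [21], who obtains $O(\varepsilon^{-m/2})$ convex subproblems for indefinite QPs. Exclusion tests are surveyed in [15].
- Certified starting points, averaging over the data and the average cost of subdivision are studied for algebraic problems in [4, 7, 16].
- Fixing the control on the strongly active set is taken from [19].

The new difficulty comes from the bounds. A genericity theorem yields a finite cost for almost every target, but no estimate of that cost. Quantitative arguments need a modulus of continuity for the Hessian of the reduced problem, and under pointwise bounds this Hessian may jump. The usual remedy is an assumption on the measure of the nearly active set [13]. We prove instead that the influence of this set is summable over all scales after integration in the reduced variable (Lemma 6.3). This holds even if strict complementarity fails throughout. To our knowledge, no bound of the type (1.2) was known for a nonconvex control constrained PDE problem.

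The result is one of complexity theory. We work in function space and in exact arithmetic, and we report no computations. The numbers $m$ and $L$ are large for small $\nu$ or $\alpha$, and the algorithm must be supplied with admissible values for them.

Section 2 isolates the properties of (1.1) that we use. Section 3 reduces the optimality system to $m$ equations, and section 4 states the algorithms. A single step of the search is analyzed in section 5, and the complexity bounds follow in section 6. Section 7 contains the worst-case example.

## 2. Preliminaries.

Let $H$ and $V$ be the usual solenoidal subspaces of $L^2(\Omega)^2$ and $H^1_0(\Omega)^2$. Let $A_0$ be the Stokes operator, with eigenpairs $(\lambda_k,\varphi_k)$. We put

$$
U=L^2(Q)^2,\qquad Y=L^2(0,T;D(A_0))\cap H^1(0,T;H),\qquad |v|_Y^2=|A_0v|^2+|v_t|^2 .
$$

Norms and inner products without subscript are those of $U$, of the observation space, or of $\mathbb R^m$. The pointwise projection onto $U_{\rm ad}$ is denoted by $P$. Ladyzhenskaya's inequality gives

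$$
|v|_{L^\infty(0,T;L^4)}+|\nabla v|_{L^4(Q)}\le \mathrm{const}\,|v|_Y .\tag{2.1}
$$

Hence the convective term is a bounded bilinear map from $Y\times Y$ to $L^4(0,T;L^2)$.

For $u\in U$ there is a unique state $y(u)\in Y$, and it is bounded on bounded sets [18]. The linearized and adjoint equations, with right hand side in $L^2(0,T;H)$ and zero initial or terminal value, have unique solutions in $Y$. Their solution operators are bounded in terms of $|y|_Y$ [11, Propositions 2.3 and 2.4]. We write

$$
j(u;z)=\tfrac12|y(u)-z|^2+\tfrac\alpha2|u|^2,\qquad S(u)=y'(u),
$$
$$
p(u,z)=S(u)^*(y(u)-z),\qquad K(u,z)=D_up(u,z).
$$

Thus $p$ is the adjoint state, $\nabla j=\alpha u+p$ and $j''=\alpha+K$. By the implicit function theorem, $y$ and $p$ are smooth maps into $Y$ whose derivatives are bounded on bounded sets.

The analysis uses only the following properties. We state them for $U=L^2(X)$ with a finite measure space $X$, and for a map $y$ into a Hilbert space $\mathcal H$. For (1.1) we take $X=Q\times\{1,2\}$ and $\mathcal H=U$.

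**ASSUMPTION 2.1.** *The map $y$ is of class $C^3$ near $U_{\rm ad}$. There are a linear isometry $E:\mathbb R^m\to\mathcal H$, an orthogonal projector $\Pi$ in $U$ of rank at most $m$, and numbers $\Lambda\ge1$, $L\ge2$ such that the following holds, with $B(u)=E^*S(u)$, for all $u\in U_{\rm ad}$ and $|z|\le2R+2$.*

- **(A1)** *The numbers $m$, $R$, $\Lambda$, $\alpha$, $1/\alpha$, $\operatorname{meas}X$, $|a|$, $|b|$, and the norms of $y$ and its first three derivatives at $u$, are at most $L$.*
- **(A2)** *$K+\Lambda B^*B\ge-\alpha/2$ and $K+\Lambda\Pi\ge-\alpha/2$.*
- **(A3)** *$|Kv|_{L^\infty}\le L|v|$ and $|B^*\xi|_{L^\infty}\le L|\xi|$ for all $v\in U$, $\xi\in\mathbb R^m$.*

**PROPOSITION 2.2.** *For every $R>0$, problem (1.1) satisfies Assumption 2.1.*

*Proof.* Let $C_0$ bound $|p|_Y$, the norms of $S,S^*:U\to Y$, and the norm of $S:U\to U$, for $u\in U_{\rm ad}$ and $|z|\le 2R+2$. Differentiating the state equation twice and using (2.1), we obtain

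$$
(Kv,v)=|Sv|^2-2\bigl(p,(Sv\cdot\nabla)Sv\bigr)\ge-C_1|Sv|\,|v|\ge-\tfrac\alpha4|v|^2-\tfrac{C_1^2}{\alpha}|Sv|^2 .
$$

The normalized products $\cos(\pi lt/T)\varphi_k$, $k\ge1$, $l\ge0$, form an orthonormal basis $(\zeta_i)$ of $L^2(0,T;H)$. Order it by increasing values $\mu_i$ of $\lambda_k^2+(\pi l/T)^2$. Put $E\xi=\sum_{i\le m}\xi_i\zeta_i$ and $\Pi=EE^*$. Then $|(1-\Pi)w|^2\le|w|_Y^2/\mu_{m+1}$ for $w\in Y$. Applying this to $S$ and to $S^*$ gives

$$
|Sv|^2\le|Bv|^2+\frac{C_0^2}{\mu_{m+1}}|v|^2,\qquad |Sv|^2\le2C_0^2|\Pi v|^2+\frac{2C_0^2}{\mu_{m+1}}|v|^2 .
$$

Neither $C_0$ nor $C_1$ depends on $m$. So (A2) holds if $\mu_{m+1}\ge8C_0^2C_1^2/\alpha^2$ and $\Lambda$ is large enough.

Next let $q=Kv$ or $q=B^*\xi$. In both cases $|q|_Y$ is bounded by a multiple of $|v|$ or $|\xi|$. Moving the convective terms to the right, we see that $-q_t+\nu A_0q=f$ and $q(T)=0$. By (2.1), $f$ obeys the same kind of bound in $L^4(0,T;H)$. Now $\|A_0^{5/8}e^{-\nu sA_0}\|\le{\rm const}\,s^{-5/8}$, this function belongs to $L^{4/3}(0,T)$, and $D(A_0^{5/8})\hookrightarrow L^\infty(\Omega)^2$. Duhamel's formula yields (A3). Finally, (A1) holds for large $L$. $\square$

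From now on Assumption 2.1 is in force. A global minimizer exists, because $j+\frac\Lambda2|\Pi u|^2$ is convex and $\Pi$ has finite rank. Local minimizers are understood in the sense of $U$.

An *operation* is one of the following:

- evaluating $y$ and $p$ at a control;
- applying $S$, $S^*$ or $K$ to a vector;
- solving a linear active set system of the form (4.2) below;
- solving a strongly convex QP with box constraints.

The accompanying pointwise operations and inner products are not counted separately.

The letter $C$ denotes numbers bounded by a fixed power of $L$, and $O(t)$ denotes an element of norm at most $Ct$. The algorithms use parameters $M_0,\dots,M_4$ and $1/r_0$. Each is a sufficiently large fixed power of $L$, and they are chosen in this order. The constants $C$ may depend on the $M_i$ already chosen, but never on $r_0$ or on the target.

## 3. First order optimality and the reduced system.

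Fix $z^\perp$ with $E^*z^\perp=0$ and $|z^\perp|\le R$. We abbreviate

$$
j_\xi(u)=j(u;z^\perp+E\xi),\qquad p(u,\xi)=p(u,z^\perp+E\xi),\qquad h(u)=E^*y(u).
$$

Then $h'=B$ and $D_\xi p=-B^*$. A control is *stationary* for $j_\xi$ if $u=P(-p(u,\xi)/\alpha)$.

For $\theta\in\mathbb R^m$ define

$$
F_\theta(u)=j_0(u)+\tfrac\Lambda2|h(u)-\theta|^2,\qquad \Xi(u,\theta)=\Lambda(\theta-h(u)),
$$
$$
\Phi(u,\theta)=-\alpha^{-1}p(u,\Xi(u,\theta)),\qquad g(u,\theta)=P(\Phi(u,\theta))-u .
$$

Let $A=K+\Lambda B^*B$, where $K$ is taken at the target $z^\perp+E\,\Xi(u,\theta)$. Then

$$
\nabla F_\theta=\alpha(u-\Phi),\qquad F_\theta''=\alpha+A,\qquad \alpha D_u\Phi=-A,\qquad \alpha D_\theta\Phi=\Lambda B^*.\tag{3.1}
$$

Hence $u$ is stationary for $j_\xi$ if and only if $g(u,\theta)=0$ for $\theta=h(u)+\xi/\Lambda$. Wherever $|\Xi|\le R+2$, we have $A\ge-\alpha/2$, and the first and second derivatives of $\Phi$ and $\Xi$ are bounded by $C$.

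**LEMMA 3.1.** *There are $0<\delta<\rho\le1$ with $1/\delta\le C$ such that the following holds. Let $\bar u\in U_{\rm ad}$ and $\bar c\in\mathbb R^m$ satisfy $|\Xi(\bar u,\bar c)|\le R+1$ and $|g(\bar u,\bar c)|\le\delta$. Put $\mathcal U=\{u\in U_{\rm ad}:|u-\bar u|\le\rho\}$, and let $|\theta-\bar c|\le\delta$.*

1. *On $\mathcal U$ we have $|\Xi(\cdot,\theta)|\le R+2$, and $g(\cdot,\theta)$ has exactly one zero $u(\theta)$. It minimizes $F_\theta$ on $\mathcal U$, and $|u(\theta)-\bar u|\le\rho/2$.*
2. *$|u-u(\theta)|\le C|g(u,\theta)|$ for $u\in\mathcal U$, and $u(\cdot)$ has Lipschitz constant $C$.*
3. *For a suitable step size $t=1/C$, the projected gradient step $u\mapsto P(u-t\nabla F_\theta(u))$ multiplies the distance to $u(\theta)$ by at most $1-1/C$, whenever $u\in U_{\rm ad}$ and this distance is at most $\rho/2$.*

*Proof.* Choose $\rho=1/C$ so that $|\Xi|\le R+2$ on $\mathcal U$ for $|\theta-\bar c|\le\rho$. Then $F_\theta''\ge\alpha/2$ on $\mathcal U$. Let $u(\theta)$ be the minimizer of $F_\theta$ on $\mathcal U$.

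Take $u\in\mathcal U$, $g=g(u,\theta)$ and $\tilde u=u+g$. The projection property gives $(\nabla F_\theta(u)+\alpha g,\,u(\theta)-\tilde u)\ge0$. If also

$$
(\nabla F_\theta(u(\theta)),\,\tilde u-u(\theta))\ge0,\tag{3.2}
$$

then adding the two inequalities yields $\frac\alpha2|u-u(\theta)|^2\le C|g|\,|u-u(\theta)|$.

For $u=\bar u$ we have $|g|\le C\delta$. So for small $\delta$ the point $\tilde u$ lies in $\mathcal U$, and (3.2) holds. Thus $|u(\theta)-\bar u|\le C\delta\le\rho/2$, and the ball constraint is inactive. Therefore $g(u(\theta),\theta)=0$, and (3.2) holds for every $\tilde u\in U_{\rm ad}$. This proves the error bound and uniqueness. Taking $u=u(\theta')$ gives the Lipschitz estimate. The last assertion follows from $\alpha/2\le F''_\theta\le C$ on $\mathcal U$. $\square$

We call $\theta\mapsto u(\theta)$ the *branch* of $(\bar u,\bar c)$, and we put

$$
\xi(\theta)=\Xi(u(\theta),\theta),\qquad \phi(\theta)=\Phi(u(\theta),\theta).
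$$

Then $u(\theta)=P(\phi(\theta))$. The stationary points of $j_\xi$ on the branch correspond to the solutions of the $m$ equations $\xi(\theta)=\xi$. The branch itself does not depend on $\xi$.

**LEMMA 3.2.** *With $(C/r_0)^{2m+1}$ operations one can compute a set $\mathcal S\subset U_{\rm ad}$ of at most $(C/r_0)^{2m}$ controls, independent of $\xi$, such that every stationary point of every $j_\xi$ with $|\xi|\le R$ is within $r_0$ of $\mathcal S$.*

*Proof.* For $|\xi|\le R$ and $\eta$ in the range of $\Pi$, the function $j_\xi(u)+\frac\Lambda2|\Pi u-\eta|^2$ is strongly convex on $U_{\rm ad}$ by (A2). Its minimizer depends on $(\xi,\eta)$ with Lipschitz constant $C$. A stationary point $u^*$ of $j_\xi$ is the minimizer for $\eta=\Pi u^*$, and $|\Pi u^*|\le2L$. Let $(\xi,\eta)$ run through an $r_0/C$-net of this parameter set, and compute each minimizer to accuracy $r_0/2$ by projected gradient steps. $\square$

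## 4. Active set systems and the algorithms.

A *node* consists of a closed cube $D\subset\mathbb R^m$, with center $c$ and side $r$, and a control $u_c\in U_{\rm ad}$.

**Roots.** Cover the ball $\{|\theta|\le2L\}$ by at most $(C/r_0)^m$ cubes of side $r_0$. A *root* is such a cube together with a control $u_c\in\mathcal S$ satisfying

$$
|\Xi(u_c,c)|\le R+1,\qquad |g(u_c,c)|\le M_0r_0 .
$$

For small $r_0$, Lemma 3.1 provides a branch on the concentric cube $3D$. All descendants of the root refer to this branch.

**Data of a node.** Let $A$, $B$, $g$ and $\phi_c=\Phi(u_c,c)$ be evaluated at $(u_c,c)$. Define a superset of the inactive set, and the nearly active set, by

$$
\begin{aligned}
\mathcal I&=\{a-M_1r\le\phi_c\le b+M_1r\},\\
\mathcal E&=\{|\phi_c-a|\le M_1r\}\cup\{|\phi_c-b|\le M_1r\}\subset\mathcal I .
\end{aligned}\tag{4.1}
$$

Solve the $m+1$ systems

$$
\alpha w_i+A(1_{\mathcal I}w_i)=f_i,\qquad f_0=-Ag,\quad f_i=\Lambda B^*e_i\ \ (1\le i\le m).\tag{4.2}
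$$

On $\mathcal I$, (4.2) is the positive definite system of one primal-dual active set step for $F_c$. Outside $\mathcal I$ it defines $w_i$ explicitly. With $|\cdot|_{\mathcal E}$ the norm of $L^2(\mathcal E)$, set

$$
\Gamma e_i=\Lambda e_i-\Lambda B(1_{\mathcal I}w_i),\qquad \hat\xi=\Xi(u_c,c)-\Lambda B(g+1_{\mathcal I}w_0),
$$
$$
\omega=\sqrt r+\frac{|g|^2}{r^2}+\sum_{i=1}^m|w_i|_{\mathcal E}^2 .\tag{4.3}
$$

The $m\times m$ matrix $\Gamma$ is symmetric. Let $\lambda$ be its smallest eigenvalue and $n$ a corresponding unit eigenvector. We shall see that $\hat\xi+\Gamma(\theta-c)$ approximates $\xi(\theta)$ on $D$ with error $O(\omega r)$.

**Children.** Halving all sides of $D$ gives $2^m$ cubes, with centers $c'$ and side $r'=r/2$. For each of them, start from

$$
P\Bigl(u_c+\sum_{i=1}^m(c'-c)_i\,1_{\mathcal I}w_i\Bigr)\tag{4.4}
$$

and take projected gradient steps for $F_{c'}$ until the iterate $u_{c'}$ satisfies

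$$
|g(u_{c'},c')|^2\le r'^2\min\{1,\omega/2\}.\tag{4.5}
$$

None of these objects depends on $\xi$. The vector $\xi$ enters the search only through the following tests.

**ALGORITHM 4.1. Search.**

1. Compute $\mathcal S$ and the roots.
2. Process the nodes level by level, using the first applicable rule.
   - (a) If $|\xi-\hat\xi|>M_2r$, discard the node.
   - (b) If $\lambda\ge\sqrt r$, accept it.
   - (c) If $\lambda<-M_2\omega$, discard it.
   - (d) If $|n\cdot(\xi-\hat\xi)|>2mM_2\,\omega r$, discard it.
   - (e) Otherwise replace it by its children.

For any node put $u^0=P(\phi_c)$. At an accepted node we start the SQP iteration

$$
\begin{aligned}
u^{k+1}=\operatorname{argmin}\bigl\{&(\nabla j_\xi(u^k),u-u^k)+\tfrac12(j_\xi''(u^k)(u-u^k),u-u^k):\\
&u\in U_{\rm ad},\ u=u^0\text{ outside }\mathcal I\bigr\}.
\end{aligned}\tag{4.6}
$$

This is the reduced QP of [11, section 4], with state and adjoint recomputed at $u^k$ and the control fixed outside $\mathcal I$.

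**ALGORITHM 4.2. Global SQP method with tolerance $\varepsilon$.**

1. Run Algorithm 4.1. If rule (e) applies to a node with $r\le\sqrt\varepsilon/M_4$, record its control $u^0$ instead of forming its children.
2. At each accepted node, iterate (4.6) until $M_42^{-2^k}\le\varepsilon$ or $|u^k-u^0|>M_3r$. Record the last iterate.
3. Return a recorded control of least cost.

## 5. Analysis of a single node.

Call a node *valid* if $u_c\in\mathcal U$ and $|g|\le M_0r$. Roots are valid. At a valid node, Lemma 3.1 gives $|u(\theta)-u_c|\le Cr$ for $\theta\in3D$. By (3.1) and (A3) we can choose $M_1$ so that

$$
|\phi(\theta)-\phi_c|_{L^\infty}\le M_1r\qquad(\theta\in3D).\tag{5.1}
$$

Moreover $|w_i|\le C$ for $i\ge1$, so $\omega\le C$.

**LEMMA 5.1.** *At a valid node, let $\theta,\theta'\in3D$ and $\tau=\theta'-\theta$. Then*

$$
|\xi(\theta')-\xi(\theta)-\Gamma\tau|\le C\omega|\tau|,\qquad |\xi(c)-\hat\xi|\le C\omega r,\tag{5.2}
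$$
$$
\Bigl|u(\theta')-u(\theta)-\sum_{i=1}^m\tau_i1_{\mathcal I}w_i\Bigr|\le C\sqrt\omega\,|\tau|.\tag{5.3}
$$

*For $\theta\in D$ and $1\le i\le m$,*

$$
|w_i|_{\mathcal E}\le Cr^{-1}|\phi(\theta+re_i)-\phi(\theta)|_{\mathcal E}+Cr.\tag{5.4}
$$

*Proof.* Call a measurable function $d:X\to[0,1]$ a *slope* if $d=1_{\mathcal I}$ outside $\mathcal E$. If $\psi$ and $\psi'$ are within $M_1r$ of $\phi_c$ pointwise, then $P\psi'-P\psi=d(\psi'-\psi)$ for some slope $d$.

Since $\alpha+d^{1/2}Ad^{1/2}\ge\alpha/2$, the equation $\alpha w+A(dw)=f$ has a unique solution $w[d,f]$, of norm at most $C|f|$. Let $d,d'$ be slopes. Subtracting the equations for $d$ and $d'$ gives

$$
|w[d,f]-w[d',f]|\le C|w[d',f]|_{\mathcal E},\quad\text{hence}\quad |w[d,f]|_{\mathcal E}\le C|w[d',f]|_{\mathcal E}.\tag{5.5}
$$

The symmetry of $A$ gives

$$
(d\,w[d,f],f')-(f,d'w[d',f'])=\alpha\bigl((d-d')w[d,f],\,w[d',f']\bigr).
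$$

For $d=d'$ this says that $f\mapsto d\,w[d,f]$ is self-adjoint. For $d'=1_{\mathcal I}$ and $f'=f_i$, together with (5.5), it yields

$$
\bigl|\Lambda B\bigl(d\,w[d,f]-1_{\mathcal I}w[1_{\mathcal I},f]\bigr)\bigr|\le C\sqrt\omega\;|w[1_{\mathcal I},f]|_{\mathcal E}.\tag{5.6}
$$

Now put $\psi=\phi(\theta')-\phi(\theta)$. By (5.1), $u(\theta')-u(\theta)=d\psi$ with a slope $d$. On the segment from $(u(\theta),\theta)$ to $(u(\theta'),\theta')$, the derivatives of $\Phi$ and $\Xi$ differ by $O(r)$ from those at $(u_c,c)$. With $f=\Lambda B^*\tau$, (3.1) therefore gives

$$
\psi=w[d,f]+O(r|\tau|),\qquad \xi(\theta')-\xi(\theta)=\Lambda\tau-\Lambda B(d\psi)+O(r|\tau|).
$$

We have $w[1_{\mathcal I},f]=\sum_i\tau_iw_i$, and the norm of this function on $\mathcal E$ is at most $\sqrt\omega|\tau|$. Since $r\le\omega$, (5.6) proves the first estimate in (5.2), and (5.5) proves (5.3). Taking $\tau=re_i$ and using (5.5) with the two slopes interchanged proves (5.4).

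Finally, put $\psi=\phi(c)-\phi_c$. Then $u(c)-u_c=g+d\psi$ with a slope $d$, and as before

$$
\psi=w[d,f_0]+O(r^2),\qquad \xi(c)=\Xi(u_c,c)-\Lambda B(g+d\psi)+O(r^2).
$$

Since $|w_0|\le C|g|\le Cr\sqrt\omega$, (5.6) gives the second estimate in (5.2). $\square$

**LEMMA 5.2.** *All descendants of a root are valid. Each is constructed and tested with at most $C$ operations.*

*Proof.* Consider a child of a valid node. By Lemma 3.1(2) and (5.3), the distance of the point (4.4) from $u(c')$ is at most $C|g|+C\sqrt\omega\,r\le C\sq-rt\omega\,r$. For small $r_0$ this is below $\rho/2$. By Lemma 3.1(3), the projected gradient iterates remain in $\mathcal U$ and converge linearly. Since $|g(u,c')|\le C|u-u(c')|$ and $\omega\le C$, condition (4.5) is met after at most $C$ steps. The child is then valid. $\square$

Let $|\xi|\le R$, let $u^*$ be stationary for $j_\xi$, and put $\theta^*=h(u^*)+\xi/\Lambda$. We say that a node *carries* $u^*$ if $\theta^*\in D$ and $u(\theta^*)=u^*$. In that case $\xi(\theta^*)=\xi$, and one of the children also carries $u^*$.

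**PROPOSITION 5.3.** *Let $|\xi|\le R$.*

1. *Every stationary point of $j_\xi$ is carried by a root.*
2. *A node which carries a local minimizer is not discarded.*
3. *At any accepted node, (4.6) is strongly convex as long as $|u^k-u^0|\le M_3r$. If the node carries $u^*$, then all iterates satisfy this bound, and $|u^k-u^*|\le2^{-2^k}$.*
4. *If a node carries $u^*$, then $j_\xi(u^0)\le j_\xi(u^*)+Cr^2$.*

*Proof.* (1) We have $|\theta^*|\le2L$. Choose an initial cube containing $\theta^*$, and choose $u_c\in\mathcal S$ within $r_0$ of $u^*$. Since $g(u^*,\theta^*)=0$ and $\Xi(u^*,\theta^*)=\xi$, we get $|g(u_c,c)|\le Cr_0$ and $|\Xi(u_c,c)|\le R+Cr_0$. So for $M_0\ge C$ and small $r_0$ this pair is a root. Uniqueness in Lemma 3.1 gives $u(\theta^*)=u^*$.

(2) By (5.2),

$$
|\xi-\hat\xi-\Gamma(\theta^*-c)|\le C\omega r.\tag{5.7}
$$

So rule (a) does not apply if $M_2$ is large.

For rule (c), we use the identity

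$$
F_\theta(u)-\xi\cdot\theta=j_\xi(u)+\tfrac\Lambda2|h(u)-\theta+\xi/\Lambda|^2+\mathrm{const}.
$$

The square vanishes at $(u^*,\theta^*)$. Hence $G(\theta)=F_\theta(u(\theta))-\xi\cdot\theta$ has a local minimum at $\theta^*$. Since $u(\theta)$ minimizes $F_\theta$ on $\mathcal U$ and is continuous in $\theta$, we have $\nabla G(\theta)=\xi(\theta)-\xi$. By (5.2), $n\cdot\nabla G(\theta^*+tn)\le(\lambda+C\omega)t$ for small $t>0$. Thus $\lambda\ge-C\omega$, and rule (c) does not apply.

If rule (d) is reached, then $-M_2\omega\le\lambda<\sqrt r\le\omega$. From (5.7) we obtain

$$
|n\cdot(\xi-\hat\xi)|\le\tfrac12\sqrt m\,|\lambda|\,r+C\omega r\le2mM_2\,\omega r .
$$

So rule (d) does not apply either.

(3) Let $A_{\mathcal I}$ be the compression of $\alpha+A$ to $L^2(\mathcal I)$, and let $B_{\mathcal I}$ be the restriction of $B$. Then $\Gamma=\Lambda-\Lambda^2B_{\mathcal I}A_{\mathcal I}^{-1}B_{\mathcal I}^*$. Hence $\Gamma\ge\lambda$ implies $\Lambda|Bv|^2\le(1-\lambda/\Lambda)(A_{\mathcal I}v,v)$ on $L^2(\mathcal I)$. It follows that

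$$
((\alpha+A-\Lambda B^*B)v,v)\ge\frac{\alpha\sqrt r}{2\Lambda}|v|^2\qquad(v\in L^2(\mathcal I)).
$$

The operator on the left is the Hessian of $j_{\Xi(u_c,c)}$ at $u_c$. Since rule (a) did not apply, $|\Xi(u_c,c)-\xi|\le Cr$. Thus for $|u-u^0|\le M_3r$ this operator differs from $j''_\xi(u)$ by $O(r)$. For small $r_0$ we conclude that

$$
j_\xi''(u)\ge\frac{\alpha\sqrt r}{4\Lambda}\quad\text{on }L^2(\mathcal I).\tag{5.8}
$$

Suppose that the node carries $u^*$. Then $|u^0-u^*|\le M_3r/2$ for large $M_3$. By (5.1), $u^*=u^0$ outside $\mathcal I$, so $u^*$ is feasible in (4.6). Add the variational inequalities for $u^{k+1}$ and $u^*$, and use (5.8) and Taylor's formula. This gives

$$
|u^{k+1}-u^*|\le Cr^{-1/2}|u^k-u^*|^2 .
$$

The numbers $q_k=Cr^{-1/2}|u^k-u^*|$ therefore satisfy $q_{k+1}\le q_k^2$, and $q_0\le1/2$ for small $r_0$. Both claims follow by induction.

(4) We have $|u^0-u^*|\le Cr$ and $\nabla j_\xi(u^0)=\alpha(u^0-\phi_c)+O(r)$. The projection property gives $(u^0-\phi_c,u^0-u^*)\le0$. Hence

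$$
j_\xi(u^0)-j_\xi(u^*)\le(\nabla j_\xi(u^0),u^0-u^*)+Cr^2\le Cr^2 .\qquad\square
$$

## 6. Complexity analysis.

We can now state the main results. In both theorems Assumption 2.1 holds, $z^\perp$ is any element with $E^*z^\perp=0$ and $|z^\perp|\le R$, and $\kappa$ is an absolute constant. By Proposition 2.2, they apply to (1.1) for all data.

**THEOREM 6.1.** *Let $N(\xi)\in[0,\infty]$ be the number of operations of Algorithm 4.1 for the target $z^\perp+E\xi$. Then*

$$
\int_{|\xi|\le R}N(\xi)\,d\xi\le L^{\kappa m}.
$$

*If $|\xi|\le R$ and $N(\xi)<\infty$, then for every local minimizer $u^*$ of $j_\xi$ there is an accepted node at which all QPs (4.6) are strongly convex and*

$$
|u^k-u^*|\le2^{-2^k}\qquad\text{for all }k\ge0 .
$$

**THEOREM 6.2.** *Let $0<\varepsilon\le1/4$ and $\ell(\varepsilon)=1+\log_2\log_2(1/\varepsilon)$. For every $|\xi|\le R$, Algorithm 4.2 terminates with a control $u\in U_{\rm ad}$ such that*

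$$
j_\xi(u)\le\min_{U_{\rm ad}}j_\xi+\varepsilon .
$$

*Its number of operations satisfies*

$$
W(\xi,\varepsilon)\le L^{\kappa m}\varepsilon^{-m/2}\ell(\varepsilon),\qquad \int_{|\xi|\le R}W(\xi,\varepsilon)\,d\xi\le L^{\kappa m}\ell(\varepsilon).
$$

The proofs depend on the following packing estimate.

**LEMMA 6.3.** *Consider the infinite tree obtained from a root by subdividing every node. Then*

$$
\sum_{\text{nodes}}\omega\,r^m\le C(3r_0)^m .
$$

*Proof.* Let $D_0$ be the cube of the root, and let $r_k=2^{-k}r_0$. For $\theta\in3D_0$ define

$$
\Psi_r(\theta)=\sum_{\beta\in\{a,b\}}r^{-2}\int_{\{|\phi(\theta)-\beta|\le2M_1r\}}|\phi(\theta)-\beta|^2 .
$$

For every real $s\ge0$, the sum of $s^2/r_k^2$ over those $k$ with $s\le2M_1r_k$ is at most $\frac43(2M_1)^2$. Indeed, the sum is geometric for $s>0$ and vanishes for $s=0$. The latter case is the one in which strict complementarity fails. Integrating over $X$, we obtain

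$$
\sum_{k\ge0}\Psi_{r_k}(\theta)\le C\qquad(\theta\in3D_0).\tag{6.1}
$$

Consider a node, a point $\theta\in D$, and $\theta'=\theta+re_i$. At each point of $\mathcal E$, one of the bounds $\beta$ is within $M_1r$ of $\phi_c$. By (5.1), it is within $2M_1r$ of both $\phi(\theta)$ and $\phi(\theta')$. Hence

$$
r^{-2}|\phi(\theta')-\phi(\theta)|_{\mathcal E}^2\le2\Psi_r(\theta)+2\Psi_r(\theta').
$$

Together with (5.4), this gives

$$
\sum_{i=1}^m|w_i|_{\mathcal E}^2\le C\Bigl(r^2+\Psi_r(\theta)+\sum_{i=1}^m\Psi_r(\theta+re_i)\Bigr).
$$

The left side does not depend on $\theta$. We integrate over $D$ and sum over the nodes of side $r_k$, whose cubes tile $D_0$. The result is

$$
\Sigma_k:=\sum_{\text{level }k}\Bigl(\sqrt r+\sum_{i=1}^m|w_i|^2_{\mathcal E}\Bigr)r^m\le C\sqrt{r_k}\,r_0^m+C\int_{3D_0}\Psi_{r_k}\,d\theta .
$$

By (6.1), $\sum_k\Sigma_k\le C(3r_0)^m$.

It remains to account for the term $|g|^2/r^2$ in (4.3). Let $\Theta_k$ be the sum of $\omega r^m$ over level $k$. The root condition gives $\Theta_0\le\Sigma_0+M_0^2r_0^m$. The volumes of the children add up to that of their parent, so (4.5) gives $\Theta_{k+1}\le\Sigma_{k+1}+\Theta_k/2$. Therefore

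$$
\sum_k\Theta_k\le2\sum_k\Sigma_k+2M_0^2r_0^m .\qquad\square
$$

*Proof of Theorem 6.1.* There are at most $(C/r_0)^{3m}$ roots, and their trees do not depend on $\xi$. A given node can be subdivided only if

$$
|\xi-\hat\xi|\le M_2r\quad\text{and}\quad|n\cdot(\xi-\hat\xi)|\le2mM_2\,\omega r .
$$

The set of these $\xi$ has measure at most $C^m\omega r^m$. By Lemma 6.3 and Tonelli's theorem, the number of subdivided nodes has integral at most $(C/r_0)^{3m}$.

Every processed node is a root or one of the $2^m$ children of a subdivided node. Lemmas 3.2 and 5.2 now give the bound for $N$, since $1/r_0$ is a fixed power of $L$.

If $N(\xi)<\infty$, follow a chain of nodes carrying $u^*$, starting at a root. By Proposition 5.3(1) and (2), such a chain exists and ends at an accepted node. Proposition 5.3(3) completes the proof. $\square$

*Proof of Theorem 6.2.* A chain of nodes carrying a global minimizer ends either at an accepted node or at a recorded node with $r\le\sqrt\varepsilon/M_4$. In the first case we use Proposition 5.3(3) and the Lipschitz continuity of $j_\xi$. In the second case we use Proposition 5.3(4). For large $M_4$, some recorded control has cost at most $\min j_\xi+\varepsilon$. All recorded controls are admissible, so the returned one has the required property.

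Step 1 costs at most $N(\xi)$ operations. It also processes at most $L^{\kappa m}\varepsilon^{-m/2}$ nodes, by the restriction on $r$. Step 2 costs at most $C\ell(\varepsilon)$ operations per accepted node, and its QPs are strongly convex by Proposition 5.3(3). Both bounds follow after enlarging $\kappa$. $\square$

**COROLLARY 6.4.** *In (1.1), let $z_0\in L^2(Q)^2$ be arbitrary, and take $m$, $L$, $E$ for $R=|z_0|+1$. Let $z=z_0+E\eta$, where $\eta$ is uniformly distributed in $[-\sigma,\sigma]^m$ and $0<\sigma\le m^{-1/2}$. Then Algorithm 4.2 computes a global $\varepsilon$-solution for the target $z$ with an expected number of operations at most $(2\sigma)^{-m}L^{\kappa m}\ell(\varepsilon)$.*

*Proof.* The component $z^\perp$ is deterministic, $|\xi|\le R$, and $\xi$ has a density bounded by $(2\sigma)^{-m}$. $\square$

The same argument applies to any random target with $|z|\le R$ for which the conditional density of $\xi$, given $z^\perp$, is uniformly bounded. Only the running time is random. The bound on the cost of the returned control always holds.

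**REMARK 6.5.** One can avoid QPs altogether by omitting rules (b)–(d) in Algorithm 4.2. The result is still a global $\varepsilon$-solution, by Proposition 5.3(4). A node passes rule (a) only on a set of $\xi$ of measure at most $(2M_2r)^m$. So each level has bounded average cost, and the average work is at most $L^{\kappa m}(1+\log(1/\varepsilon))$.

## 7. A worst-case example.

We finally show that, under Assumption 2.1 alone, the average in (1.2) cannot be replaced by a supremum. The example is not a Navier-Stokes problem.

A *black-box method* is a deterministic method which learns about $y$ only in the following way. In each step it chooses $u\in U_{\rm ad}$ and a target $z'$. It receives $y(u)$, $y'(u)$ and a pair $(v,K(u,z')v)$. The vector $v$ is either prescribed by the method, or is the unique solution of a linear system or strongly convex QP formed with $K(u,z')$.

**PROPOSITION 7.1.** *Let $X=(0,3)$, $a=0$, $b=1$, $\alpha=R=1$, $\mathcal H=\mathbb R^2$ and $m=2$. There are $E$, $\Pi$, $\Lambda$, $L$ and $\gamma>0$ with the following property. For every black-box method and every $k\ge1$, there is a map $y$ satisfying Assumption 2.1 for which the admissible control $\hat u$ returned after $k$ steps satisfies*

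$$
j(\hat u;0)\ge\min_{U_{\rm ad}}j(\cdot\,;0)+\gamma k^{-5}.
$$

*Proof.* Let $s(u)=\int_Xu$ and $q(u)=\int_X(x-\frac12)u\,dx-\frac12s(u)^2$. The stationary points of $f=\frac12|u|^2+q$ satisfy $u=P(s(u)+\frac12-x)$. They are exactly the functions $u_t=P(t-x)$ with $1\le t\le3$. Direct calculation gives $f(u_t)=-1/24$, so all of them are global minimizers.

Let $\delta=\delta_0/k$ with a small absolute constant $\delta_0$. For $|\chi|\le1$ define

$$
y_\chi(u)=\Bigl(s(u),\ \bigl(30+2q(u)-s(u)^2-2\delta(\chi,u)^2\bigr)^{1/2}\Bigr).
$$

The second component lies in $[3,7]$ on $U_{\rm ad}$, and

$$
j(u;0)=15+f(u)-\delta(\chi,u)^2 .
$$

Let $E$ be the identity, and let $\Pi$ project onto $\operatorname{span}\{1,x\}$. Differentiation shows that $K\ge-\mathrm{const}\,(B^*B+\delta)$ and $B^*B\le\mathrm{const}\,(\Pi+\delta^2)$. Thus Assumption 2.1 holds with fixed $\Lambda$ and $L$, provided that $\delta|\chi|_{L^\infty}\le1$.

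Run the method with $\chi=0$. It produces $k$ controls, $k$ vectors $v$, and the output $\hat u$. If $\chi$ is orthogonal to these $2k+1$ functions, then every answer is unchanged for $y_\chi$, and so is $\hat u$.

Put $J=2k+2$, $\tau=1/(2J)$ and $t_i=2+(2i-1)\tau$ for $1\le i\le J$. The second differences

$$
d_i=u_{t_i+\tau}-2u_{t_i}+u_{t_i-\tau}
$$

have disjoint supports, and they satisfy $|d_i|^2=4\tau^3/3$ and $|d_i|_{L^\infty}=\tau$. Their span contains a unit vector $\chi$ with the required orthogonality. This vector satisfies $|\chi|_{L^\infty}\le\tau^{-1/2}$, so $\delta|\chi|_{L^\infty}\le1$.

For some $i$ we have $|(\chi,d_i)|\ge|d_i|/\sqrt J$. Hence $|(\chi,u_t)|\ge\mathrm{const}\,k^{-2}$ for some $t\in[2,3]$. Since $(\chi,\hat u)=0$ and $f(\hat u)\ge f(u_t)$, we conclude that

$$
j(\hat u;0)-j(u_t;0)\ge\delta(\chi,u_t)^2\ge\gamma k^{-5}.\qquad\square
$$
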